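# Can Weight Decayed DNNs Be Too Deep? The Exact Price of Depth and Width in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sum of $M$ ReLU subnetworks of width $w$ and depth $L$, trained to global optimality with weight decay. Zhang and Wang showed that $M$ may be arbitrarily large. We ask whether the same is true of $w$ and $L$. For every depth $L\gtrsim\log n$, every width above a constant and enough subnetworks, we prove that the optimally tuned worst-case risk over a Besov ball has exact order
$$n^{-2\alpha/(2\alpha+d)}+\min\{1,\,w^2L^2/n\}.$$
There are no logarithmic factors, and one explicit regularization parameter attains this order without knowledge of the smoothness. The second term comes from a jump in the regularization path. When $L\gg\log n$ and $wL\gg\sqrt n$, the path jumps from a constant directly to a near-interpolant, so every choice of weight decay is inconsistent. This can happen for architectures on which a norm *constraint* is minimax optimal. The main tool is a sharp storage theorem: squared weight norm $L+B$ buys order $w^2LB$ bits.

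## 1 Introduction

*How much* overparameterization does weight decay forgive? For parallel ReLU networks, Zhang & Wang (2023) obtained nearly minimax rates over Besov classes with a bound that does not involve the number $M$ of subnetworks. Their exponent improves with the depth $L$, which suggests that deeper is better. Yet their Corollary 2 restricts the depth from both sides, $C\log n\le L\le100C\log n$, and their bound carries a factor polynomial in $L$ and in the width $w$. This leads to our question: *is the upper limit on depth an artifact of the proof, or can a subnetwork be too large for weight decay to control?*

**Penalties and constraints.** Zhang & Wang analyze a norm-constrained estimator. They transfer the result to weight decay by assuming that the regularization path has no large jumps (their Lemma 17). We work with weight decay directly. Its path does jump, and the size of its first jump answers the question.

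**The entrance fee.** Carrying a signal of moderate size through $L$ layers costs squared weight norm about $L$, however simple the signal is. We show that after this fee is paid, each further unit of squared norm stores order $w^2L$ bits. A subnetwork that memorizes $w^2L^2$ bits of noise therefore costs only a constant factor more than one computing a linear function.

**Table 1.** Comparison with earlier bounds. Here $r_n=n^{-2\alpha/(2\alpha+d)}$.

| | Function class | Tuned to the class | Risk |
|---|---|---|---|
| Suzuki (2019) | Besov | size and sparsity | $\tilde O(r_n)$ |
| Yang (2025) | Besov | $wL$ | $O(r_n\log^4n)$ |
| Ou & Bölcskei (2024) | Lipschitz, $d=1$ | size | $O(r_n)$ |
| Zhang & Wang (2023), $L\asymp\log n$ | Besov, $\alpha>d/p+1$ | $\lambda$ | $\tilde O\big((w^4L^2/n)^{2\alpha/(2\alpha+d)}\big)$, conditional |
| This paper, $L\gtrsim\log n$ | Besov, $\alpha>d/p$ | lower bounds on $w,L,M$ only | $\Theta\big(r_n+\min\{1,w^2L^2/n\}\big)$ |

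**Summary of results.**

1. We determine the optimally tuned risk up to constants, jointly in $n$, $w$ and $L$ (Theorem 1). Weight decay is minimax exactly when $w^2L^2\lesssim n^{d/(2\alpha+d)}$.
2. For every response vector, the regularization path has a gap of relative size at least of order $\min\{1,w^2L^2/n\}$. For large subnetworks it contains only constants and near-interpolants (Theorem 3).
3. The term $w^2L^2/n$ improves to $w^2L\log n/n$ for strong signals, for a norm constraint, and for a penalty that exempts the first $L$ units of squared norm (Theorem 5). These results include ordinary fully connected networks, $M=1$.

The storage theorem (Proposition 7) and the matching entropy bound (Proposition 6) may be useful elsewhere. Appendix A discusses related work and the origins of the techniques.

## 2 Preliminary

### 2.1 Notation and Problem Setup

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i\le n$, where $n\ge3$, the points $x_i\in[0,1]^d$ are fixed, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. *The grid* is the design $\{1/k,\dots,1\}^d$ with $n=k^d$.

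Write $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Let $u^\circ$ denote $u$ minus its empirical mean. Functions are evaluated at the design, and $\mathrm{MSE}(\hat f)=\mathbb E\|\hat f-f_0\|_n^2$.

A parallel network $f_\theta=\sum_{j=1}^Mf_j$ is a sum of ReLU networks, each with $L$ weight matrices and hidden width $w$. As in Zhang & Wang, biases are not penalized. The estimator $\hat f_\lambda$ is any global minimizer of
$$\|y-f_\theta\|_n^2+\lambda R(\theta),\qquad R(\theta)=\sum_{j=1}^M\sum_{\ell=1}^L\|W_j^{(\ell)}\|_F^2.\tag{1}$$
Minimizers exist by Appendix B.1. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, never depend on $n,w,L,M$ or the design.

### 2.2 Besov Spaces and Bounded Variation

Let $\mathcal B$ be the unit ball of $B^\alpha_{p,q}([0,1]^d)$, where $1\le p,q\le\infty$ and $\alpha>d/p$. Its members are uniformly bounded and uniformly Hölder continuous with exponent $\min\{\alpha-d/p,1/2\}$. Fix an integer $m\ge\alpha$ and put
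$$r_n=n^{-2\alpha/(2\alpha+d)},\qquad N_*=n^{d/(2\alpha+d)},\qquad\rho=\min\{1,w^2L^2/n\}.$$
On the grid, every estimator has worst-case MSE $\gtrsim r_n$ over $\mathcal B$. This is the classical bound obtained from Assouad's lemma with order $N_*$ disjoint bumps (see Tsybakov, 2009, Chapter 2).

In one dimension, the class $BV(k)$ of functions whose $k$th derivative has bounded variation embeds in $B^{k+1}_{1,\infty}$. Our upper bounds therefore cover $BV(k)$ for every $k\ge1$.

## 3 Main Results: The Price of a Large Subnetwork

**Theorem 1.** *There are constants $w_0=w_0(d,m)$, $\kappa_0=\kappa_0(d)$ and $C_0$ with the following property. Suppose that*
$$w\ge w_0,\qquad L\ge C_0\log n,\qquad Mw^2L^2\ge N_*.\tag{2}$$

*(a) Fix $\kappa\ge\kappa_0$ and take $\lambda=\kappa\sigma^2w^2L/n$. For every design,*
$$\sup_{f_0\in\mathcal B}\mathrm{MSE}(\hat f_\lambda)\lesssim r_n+\rho.$$

*(b) On the grid, every choice $\hat\lambda>0$, deterministic or data dependent, satisfies*
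$$\sup_{f_0\in\mathcal B}\mathrm{MSE}(\hat f_{\hat\lambda})\gtrsim r_n+\rho.$$

Section 4 describes the ingredients, and Appendix D completes the proofs.

**Adaptivity without tuning.** Depth and width enter the risk additively. They cost nothing until $w^2L^2$ reaches $N_*$. Since $\lambda$ does not involve $\alpha$, $p$ or $q$, we obtain the following.

**Corollary 2.** *Take $w=\lceil\log n\rceil$, $L=\lceil\log^2n\rceil$, $M=n$ and $\lambda=\kappa_0\sigma^2w^2L/n$. As $n\to\infty$, this one estimator has worst-case MSE $O(n^{-2\alpha/(2\alpha+d)})$ over $\mathcal B$ for every $\alpha>d/p$.*

**The gap in the regularization path.** The lower bound comes from a deterministic statement.

**Theorem 3.** *Take the grid design, $w\ge w_0$ and $L\ge C_0\log n$, where now the constants depend only on $d$. Let $M\ge1$, $y\in\mathbb R^n$ and $\lambda>0$ be arbitrary. Suppose that $\hat f_\lambda$ is not constant on the design.*

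*(a) We have $\|\hat f_\lambda^\circ\|_n^2\ge c\,\rho\,\|y^\circ\|_n^2$, where $c=c(d)>0$.*

*(b) For every $\delta>0$ there is $C_\delta=C_\delta(d)$ such that, if $L\ge C_\delta\log n$ and $w^2L^2\ge C_\delta n$, then*
$$\|y-\hat f_\lambda\|_n^2\le\delta\|y^\circ\|_n^2.$$

**Corollary 4.** *On the grid, let $w\ge w_0$, $L/\log n\to\infty$ and $w^2L^2/n\to\infty$. If $f_0$ is continuous and has variance $V>0$ under the uniform distribution, then*
$$\inf_{\lambda>0}\|\hat f_\lambda-f_0\|_n^2\ge\min\{V,\sigma^2\}-o_P(1).$$

Thus a network of constant width and depth $L\gg\sqrt n$ cannot learn even a linear function by weight decay. This remains true if an oracle chooses $\lambda$.

**Avoiding the entrance fee.** The same architectures do much better when the fee plays no part in the comparison between fits.

**Theorem 5.** *Assume (2) and let $\lambda$ be as in Theorem 1(a). For every design and every $f_0\in\mathcal B$, the bound*
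$$\mathrm{MSE}(\hat f)\lesssim r_n+\frac{w^2L\log n}{n}$$
*holds for each of the following estimators:*

*(a) weight decay (1), provided $\|f_0^\circ\|_n^2\ge8\kappa\sigma^2w^2L^2/n$;*

*(b) least squares with the penalty $\lambda\,(R(\theta)-L)_+$;*

*(c) least squares under the constraint $R(\theta)\le L+C\big(N_*/(w^2L)+\log n\big)$, for a sufficiently large constant $C$.*

**Penalty versus constraint.** Use the grid. Fix $w\ge w_0$, let $M\ge1$ be arbitrary, and take $L=\lceil n^\zeta\rceil$ with
$$\frac{d}{2(2\alpha+d)}<\zeta<\frac d{2\alpha+d}.$$
The constrained estimator is minimax, while optimally tuned weight decay loses a power of $n$ in the worst case. If $\alpha<d/2$, this range contains $\zeta=1/2$. At every fixed nonconstant target in $\mathcal B$, weight decay then has risk $O(r_n)$ for $\zeta<1/2$ and is inconsistent for $\zeta>1/2$.

**Standard networks.** Zhang & Wang ask whether a fully connected network can attain the minimax rate on BV classes. Theorem 5(a) with $M=1$ gives a positive answer for a range of narrow architectures. For example, a sufficiently large constant width and any depth $n^{1/10}\le L\le n^{1/5}/\log n$ give risk $O(n^{-4/5})$ at each fixed nonconstant target in $BV(1)$. If $wL\asymp n^{1/10}$ and (2) holds, Theorem 1 makes this uniform over the ball.

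## 4 Proof Overview

We show that the complexity of a network is governed by its *excess* norm $R(\theta)-L$.

### 4.1 The Cost of a Subnetwork

Let $K_j=\prod_\ell\|W_j^{(\ell)}\|_F$. By the AM–GM inequality, subnetwork $j$ costs at least
$$LK_j^{2/L}\ge L+2\log K_j.$$
It is also $K_j$-Lipschitz, so $\|f_\theta^\circ\|_n\le\sqrt d\sum_jK_j$. Since $t\mapsto t^{2/L}$ is subadditive,
$$R(\theta)\ge L\sum_jK_j^{2/L}\ge L\Big(\frac{\|f_\theta^\circ\|_n}{\sqrt d}\Big)^{2/L}\ge L+2\log\frac{\|f_\theta^\circ\|_n}{\sqrt d}.\tag{3}$$

### 4.2 Estimation Error Analysis

**Proposition 6.** *Let $w\ge d$, $L\ge16\log n$ and $w^2L\le n$. Let $k$ be an integer with $\log n\le k\le n$. For every $M$, the set*
$$\{f_\theta-f_\theta(0):R(\theta)\le L+k\}$$
*has a $(C/n)$-net in the supremum norm with at most $\exp(Cw^2Lk)$ elements, where $C=C(d)$.*

### 4.3 Approximation Error Analysis

We use one format to encode both Besov functions and noise. Let $\mu(u)$ be the vector of monomials of degree at most $m$ in $u\in\mathbb R^d$. A dyadic cube $Q=2^{-j}(a+[0,1)^d)\subseteq[0,1)^d$ has level $j(Q)=j$ and local coordinate $u_Q(x)=2^jx-a$.

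A *tree code* consists of a finite set $T$ of dyadic cubes closed under taking parents, integer vectors $q_Q$ for $Q\in T$, and integers $e_j$ with $|e_{j+1}-e_j|\le1$. It represents
$$F(x)=\sum_{Q\in T}2^{-e_{j(Q)}}\,q_Q\cdot\mu(u_Q(x))\,\mathbf 1_Q(x).$$
Give $Q$ the weight $\omega(Q)=1+\log(1+|q_Q|)$. The *size* of the code is $\sum_{Q\in T}\omega(Q)$. Its *height* is the largest of the numbers $j(Q)$, $|e_{j(Q)}|$ and $\omega(Q)$ over $Q\in T$.

**Proposition 7 (storage).** *Fix $m\ge0$ and $A\ge1$. There are $w_0=w_0(d,m)$ and constants $c,C>0$, depending on $d,m,A$, with the following property. Let $w\ge w_0$ and $\log n\le B\le cL$. For every design there are points $\bar x_i\in[0,1)^d$ with $\|\bar x_i-x_i\|_\infty\le\exp(-AB)$ for which the following holds.*

*For every integer $M'\ge1$ and every tree code of height at most $AB$ and size at most $cM'w^2LB$, there are $M'$ subnetworks, each of squared weight norm at most $L+CB$, whose sum $f$ satisfies*
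$$\max_i|f(x_i)-F(\bar x_i)|\le\exp(-AB).$$

The difficulty is the norm. A layer that uses $w$ neurons in the usual way costs at least order $w$, whereas we can spend only about $1$ on all but $O(B)$ layers. We keep an address in the leading digits of a single neuron. Very weak side connections write the contents of a table into its trailing digits. Amplification and decoding happen once, at the end.

Proposition 7 has two consequences.

**Theorem 8.** *Let $w\ge w_0$, $L\ge C_0\log n$ and $1\le N\le\min\{n,Mw^2L^2\}$. For every design and $f_0\in\mathcal B$ there is $\theta^*$ with*
$$\max_i|f_{\theta^*}(x_i)-f_0(x_i)|\le CN^{-\alpha/d},\qquad R(\theta^*)\le L+C\Big(\frac N{w^2L}+\log n\Big).$$

**Lemma 9.** *Take the grid design, $w\ge w_0$ and $L\ge C_0\log n$, with constants depending only on $d$. Let $\|y^\circ\|_n=1$.*

*(a) Some single subnetwork $g$ has cost at most $CL$ and $\|y^\circ-g\|_n^2\le1-c\rho$.*

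*(b) For every $\delta>0$, if $L\ge C_\delta\log n$ and $w^2L^2\ge C_\delta n$, some single subnetwork $g$ has cost at most $(1+\delta)L$ and $\|y^\circ-g\|_n^2\le\delta$.*

Proposition 6 and Theorem 8 give the upper bounds. For the lower bounds, a nonconstant minimizer has already paid the fee in (3), so it must compete with the networks of Lemma 9.

## 5 Conclusion and Discussion

Weight decay controls the number of subnetworks, but in the worst case it leaves the capacity $w^2L^2$ of one subnetwork uncontrolled. This is harmless below $N_*$, determines the rate above $N_*$, and destroys consistency above $n$. Exempting the first $L$ units of squared norm from the penalty reduces the loss by a factor of order $L/\log n$.

The results concern global minimizers and error at the design points. They make no claim about gradient descent or about depths below $C_0\log n$. We have not determined whether the second term in Theorem 5 is sharp.

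## References

- Antoniadis, A., Fan, J. (2001). Regularization of wavelet approximations. *JASA*.
- Barron, A., Birgé, L., Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields*.
- Bartlett, P., Maiorov, V., Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Birman, M., Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Cohen, A., Dahmen, W., Daubechies, I., DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*
- Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*
- DeVore, R., Popov, V. (1988). Interpolation of Besov spaces. *Trans. AMS*.
- Golowich, N., Rakhlin, A., Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
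- Jacot, A. (2023). Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*.
- Li, B., Shen, Z., Yang, H., Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.
- Liu, R., Boukai, B., Shang, Z. (2022). Optimal nonparametric inference via deep neural network. *J. Math. Anal. Appl.*
- Ou, W., Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
- Ou, W., Schenkel, P., Bölcskei, H. (2024). Three quantization regimes for ReLU networks. arXiv:2405.01952.
- Savarese, P., Evron, I., Soudry, D., Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- Shen, Z., Yang, H., Zhang, S. (2020). Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.*
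- Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vardi, G., Yehudai, G., Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.
- Yang, X., Yang, Y. (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
- Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Zhang, K., Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *ICLR*. arXiv:2204.09664.
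- Ziyin, L., Ueda, M. (2023). Zeroth, first, and second-order phase transitions in deep neural networks. *Phys. Rev. Research*.

## A Other Related Works

**Weight decay and depth.** The reduction to an $\ell_{2/L}$ penalty appears in Savarese et al. (2019) and Zhang & Wang (2023). Jacot (2023) expands the cost of a fixed function, as $L\to\infty$, into a term proportional to $L$ and a correction. Golowich et al. (2018) observed that a small product of Frobenius norms forces nearly rank-one layers. Proposition 7 measures how much such layers can store.

**Jumps in penalized estimators.** Discontinuous thresholding is familiar for concave penalties (Antoniadis & Fan, 2001). It also occurs in deep linear networks with weight decay (Ziyin & Ueda, 2023). The scaling identity in Appendix D.2 is the same mechanism. What is new is the size of the jump for ReLU networks and its effect on the optimally tuned risk.

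**Approximation and memorization.** Bit extraction is due to Bartlett et al. (1998). Yarotsky (2018) used it for approximation. Siegel (2023) and Yang (2025) obtained the Besov rates $L^{-2\alpha/d}$ and $(wL)^{-2\alpha/d}$ with unrestricted weights. Vardi et al. (2022) and Yang & Yang (2026) treat memorization.

Storing order $w^2$ breakpoints in boundedly many layers goes back to Shen et al. (2020) and Daubechies et al. (2022). Ou, Schenkel & Bölcskei (2024) do so with polynomially bounded weights. Our tree code follows Birman & Solomyak (1967) and Cohen et al. (2001). We combine these ideas within the norm budget $L+O(B)$.

**Rates without logarithms.** Such rates are known for spline-based networks (Liu et al., 2022), for univariate Lipschitz functions (Ou & Bölcskei, 2024), and for Hölder classes with a specially designed activation (Li et al., 2026). Those works match the network's size or parameter range to the function class.

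## B Proof of Estimation Error

### B.1 A Normal Form

If $K_j=0$, subnetwork $j$ is constant. Otherwise, homogeneity gives $f_j-f_j(0)=K_jg$, where
$$g(x)=W^{(L)}\Delta_{L-1},\qquad\Delta_0=x,\qquad\Delta_\ell=(W^{(\ell)}\Delta_{\ell-1}+\beta_\ell)_+-(\beta_\ell)_+,$$
and $\|W^{(\ell)}\|_F\le1$. Here $\beta_\ell$ is the normalized preactivation at $x=0$. Let $\mathcal G$ be the set of all such $g$.

The map $(t,\beta)\mapsto(t+\beta)_+-\beta_+$ is $1$-Lipschitz in each argument and vanishes at $t=0$. Hence $\|\Delta_\ell\|_2\le\sqrt d$, and clipping the entries of $\beta_\ell$ to $[-\sqrt d,\sqrt d]$ leaves $g$ unchanged.

So $\mathcal G$ has a compact parameter set. The cost $L\sum_jK_j^{2/L}$ is attained by balancing the layers, and it is coercive in $(K_j)$. All our estimators therefore exist.

For $w\ge d$ there are at most $2w^2L$ parameters. By induction over layers, two admissible parameter vectors at supremum distance $\delta$ give functions within $2\sqrt d\,wL\delta$. Thus, for $\delta\le1$,
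$$\log\mathcal N(\mathcal G,\delta,\|\cdot\|_\infty)\le Cw^2L\log(CwL/\delta).\tag{4}$$

### B.2 Proof of Proposition 6

Call a subnetwork *light* if $K_j<n^{-4}$, and *heavy* otherwise. A light subnetwork has $K_j\le n^{-2}K_j^{2/L}$. By (3), all light subnetworks together contribute at most $\sqrt d\,n^{-2}(1+k/L)\le2\sqrt d/n$.

A heavy subnetwork costs at least $L-8\log n\ge L/2$. The number $h$ of heavy subnetworks therefore satisfies $h\le2(1+k/L)$, and so $h\log n\le3k$. If $h\ge1$, then
$$hL+2\sum_{\rm heavy}\log K_j\le L+k,$$
which gives $\sum_{\rm heavy}\log K_j\le k/2$.

The integers $t_j=\lceil\log(n^5K_j)\rceil\ge\log n$ thus have sum at most $k/2+6h\log n\le19k$. There are at most $2^{19k}$ such sequences, including the empty one.

For each $t_j$, (4) gives an $n^{-2}$-net of $\{Kg:0\le K\le\exp(t_j),\ g\in\mathcal G\}$ of log-cardinality at most $Cw^2Lt_j$. Add these nets and take the union over the sequences. The log-cardinality is $O(w^2Lk)$, and the radius is at most $hn^{-2}+2\sqrt d/n=O(1/n)$. ∎

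### B.3 A Uniform Bound on the Noise

The next lemma uses the weighted union bound of model selection (Barron et al., 1999).

**Lemma 10.** *Let $w\ge d$, $L\ge16\log n$ and $\lambda\ge\kappa_0\sigma^2w^2L/n$, with $\kappa_0=\kappa_0(d)$ large. There is a random variable $Z$ with $\mathbb EZ\lesssim1/n$ such that, for all $\theta$ and $u=f_\theta^\circ-f_0^\circ$,*
$$2\langle\epsilon,u\rangle_n\le\tfrac12\|u\|_n^2+\tfrac\lambda2\big((R(\theta)-L)_++\log n\big)+Z.$$

*Proof.* Put $k=\lceil(R(\theta)-L)_++\log n\rceil$. The middle term on the right is at least $\lambda k/4$.

Suppose first that $w^2Lk>n$. Then $\lambda k/4\ge4\sigma^2$ when $\kappa_0\ge16$, and
$$2\langle\epsilon,u\rangle_n-\tfrac12\|u\|_n^2\le2\|\epsilon\|_n^2\le4\sigma^2+Z_1,\qquad Z_1=2(\|\epsilon\|_n^2-2\sigma^2)_+.$$
The inequality $(t-\sigma^2)_+\le t^2/(4\sigma^2)$, applied to $t=\|\epsilon\|_n^2-\sigma^2$, gives $\mathbb EZ_1\le\sigma^2/n$.

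Now suppose that $w^2Lk\le n$. Center the net of Proposition 6 and subtract $f_0^\circ$, obtaining a set $V_k$. For fixed $v$, the Gaussian moment generating function gives
$$\mathbb P\big(2\langle\epsilon,v\rangle_n-\tfrac14\|v\|_n^2>t\big)\le\exp\big(-nt/(8\sigma^2)\big).$$
By a union bound, the variable
$$Z_2=\max_k\max_{v\in V_k}\Big(2\langle\epsilon,v\rangle_n-\tfrac14\|v\|_n^2-\frac{8\sigma^2(Cw^2Lk+k)}n\Big)_+$$
has the same tail bound. Hence $\mathbb EZ_2\le8\sigma^2/n$.

Choose $v\in V_k$ within $C/n$ of $u$. Then $\frac14\|v\|_n^2\le\frac12\|u\|_n^2+C^2/n^2$ and $2\langle\epsilon,u-v\rangle_n\le2C\|\epsilon\|_n/n$. The lemma follows with $\kappa_0\ge32(C+1)$ and $Z=Z_1+Z_2+2C\|\epsilon\|_n/n+C^2/n^2$. ∎

## C Proof of Approximation Error

### C.1 Proof of Proposition 7

Constants in $O(\cdot)$ depend on $d,m,A$. Call a layer *plain* if its number of used neurons and its weights are bounded in terms of $d$ and $m$ alone. A plain layer costs $O(1)$. Signed quantities are carried as $t=t_+-(-t)_+$. Put $H=\lceil2AB\rceil+2$.

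**Step 1: one short program for each input.** Consider a machine whose state is a dyadic cube $Q$ and an integer $e$, initially $[0,1)^d$ and $0$. It has a finite instruction set:

- move to child $\iota\in\{0,1\}^d$, or move from child $\iota$ to its parent;
- increase or decrease $e$ by one;
- add $\pm2^{-e}\mu_i(u_Q(x))\mathbf 1_Q(x)$ to the output, for a specified monomial $\mu_i$;
- do nothing.

By binary expansion, adding an integer multiple $q$ of such a term and restoring $e$ takes $O(1+\log(1+|q|))$ instructions.

Cut $T$ into connected pieces as follows. While the remaining tree has weight at least $B$, remove a deepest full subtree of weight at least $B$. Any remainder forms the last piece. There are $r\le1+\mathrm{size}/B$ pieces, each of weight at most $(2^d+A)B$.

For a piece $S$ with top cube $Q_S$, form this program. Descend to $Q_S$. Add the polynomial contributed there by all strict ancestors of $Q_S$. Then traverse $S$ depth first, keeping $e=e_{j(Q)}$ and adding the term of each cube.

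In the coordinate $u_{Q_S}$, the ancestors' polynomial has dyadic rational coefficients with $O(B)$ digits, because the height is at most $AB$. So the program has length $O(B)$. Pad all programs to a common length.

If $Q_S$ is the smallest top cube containing $x$, every cube of $T$ containing $x$ is either in $S$ or an ancestor of $Q_S$. The program then outputs exactly $F(x)$.

Define the *address* $z(x)\in\{0,\dots,2^{dH}-1\}$ by interleaving the first $H$ binary digits of the coordinates of $x$. Each dyadic cube of level at most $H$ is an interval of addresses. The required program is therefore constant on each of at most $2r+1$ intervals.

Divide these intervals into $M'$ consecutive groups of nearly equal size, one per subnetwork. For a given subnetwork, let $g(z)\in(0,1)$ be the number whose binary digits list the program for $z$ in a fixed-length instruction code, followed by a final $1$. Outside the subnetwork's group, use the program that does nothing. Then $g$ has at most $2cw^2L+5$ jumps.

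**Step 2: reading digits and computing the address.** Suppose $v_0=0.b_1b_2\ldots\in(0,1)$ is at distance at least $\gamma$ from $2^{-D}\mathbb Z$. Put $v_t=1-|2v_{t-1}-1|$ and $b_0=0$. By induction, the digits of $v_t$ are $b_{t+1}\oplus b_t,\ b_{t+2}\oplus b_t,\dots$, and $|v_t-\frac12|\ge\gamma$ for $t<D$. Therefore
$$\gamma b_{t+1}=\Big|(v_t-\tfrac12)_+-(v_t-\tfrac12-\gamma)_+-\gamma b_t\Big|.\tag{5}$$
So $O(1)$ plain layers per digit produce $\gamma b_1,\dots,\gamma b_D$ in order.

Any plain network that consumes the digits in order can be run on these scaled digits. Multiplying its biases by $\gamma$ multiplies all its values by $\gamma$. If $\gamma$ is a power of two, $\log_2(1/\gamma)$ doubling layers restore the output at the end.

Let $x'=(1-2^{-H})x+\tau(1,\dots,1)$ with $0<\tau<2^{-H}$. Let $\gamma$ be a power of two between $2^{-H}/(8nd)$ and $2^{-H}/(4nd)$. The values of $\tau$ that put some coordinate of some $x_i'$ within $\gamma$ of $2^{-H}\mathbb Z$ have measure at most $2nd\gamma<2^{-H}$. Fix any other $\tau$.

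Let $\bar x_i$ be the center of the level-$H$ cube containing $x_i'$. These points do not depend on the code, and $\|\bar x_i-x_i\|_\infty\le2^{1-H}\le\exp(-AB)$.

Since $B\ge\log n$, we have $\log(1/\gamma)=O(B)$. Apply (5) to the $d$ coordinates and use Horner's rule. After $O(B)$ plain layers, a single neuron holds exactly $z=z(\bar x_i)$ on input $x_i$.

**Step 3: storing the table.** Write
$$g(z)=g(0)+\sum_la_l\mathbf 1\{z\ge t_l\},$$
with increasing integers $t_l$ and $|a_l|\le1$. Every partial sum is a value of $g$, so it lies in $[0,1]$.

Let $\eta=2^{-H'}\le1/4$, where $H'$ is chosen below. A *main neuron* starts at $\xi=z+\eta g(0)$ and receives the terms of the sum in order, each multiplied by $\eta$. Thus $\xi\in[z,z+\frac14]$ throughout. For such $\xi$, an integer $t$ and $|a|\le1$,
$$\psi(\xi,t,a):=\big(4(\xi-t)+2\big)_+-\big(4(\xi-t)+2-a\big)_+=a\mathbf 1\{z\ge t\}.$$

Put $b=\min\{\lfloor(w-3)/2\rfloor,2^{dH}\}$. A *block* handles $b^2$ consecutive jumps, arranged row by row as $(t_{ik},a_{ik})_{i,k\le b}$. Pad the last block with $a=0$ and $t=2^{dH}$.

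The first hidden layer of a side network copies $\xi$ and supplies $h_i=\psi(\xi,t_{i1},1)$ for $i\le b$. With $h_{b+1}=0$, the numbers $\chi_i=h_i-h_{i+1}$ select the last row whose first threshold is at most $z$. They all vanish if there is no such row. A second hidden layer and a linear output compute
$$G=\sum_{k\le b}\psi\Big(\xi,\sum_i\chi_it_{ik},\sum_i\chi_ia_{ik}\Big)+\sum_i\chi_i\sum_{i'<i}\sum_{k\le b}a_{i'k}=\sum_{i,k}a_{ik}\mathbf 1\{z\ge t_{ik}\}.$$
The side network has width at most $2b+2$ and squared weight norm $2^{O(H)}$.

Multiply each of its three weight matrices by $\eta^{1/3}$ and rescale its biases, so that it outputs $\eta G$. Carry the main neuron beside it with weight $1$, and add the two in the third layer. This implements $\xi\mapsto\xi+\eta G$ within width $w$, at cost $3+\eta^{2/3}2^{O(H)}$.

There are at most $2^{dH}$ blocks. We can therefore choose $H'=O(B)$ so that all side connections together cost at most $1$.

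If $b=2^{dH}$, one block suffices. Otherwise $b\ge w/4$, as we may assume $w_0\ge8$, and there are at most $32cL+3$ blocks. For small $c$ they occupy at most $L/2$ layers, since $L\ge1/c$. At the end the main neuron holds $z+\eta g(z)$.

**Step 4: running the program.** The binary expansion of $2^{-dH}(z+\eta g(z))$ consists of the address, $H'$ zeros, the program and a final $1$. It is an odd multiple of $2^{-D-1}$, where $D=O(B)$ does not depend on the input. By Step 2 with $\gamma=2^{-D-1}$, it suffices to describe $O(B)$ plain layers that consume these digits in order.

First assemble $\bar x$ from the address. Next compute $\tilde\mu$ with $|\tilde\mu-\mu(\bar x)|\le2^{-C'B}$. This takes $O(B)$ plain layers: a network of bounded width and weights, with depth $O(\log(1/\delta))$, multiplies two numbers in $[0,1]$ to accuracy $\delta$ (Yarotsky, 2017, Propositions 2 and 3).

Maintain a state $(u,v,a)$, initially $(\bar x,\tilde\mu,0)$. Its components represent $u_Q(\bar x)$, $2^{-e}\mu(u_Q(\bar x))$ and the output. The instructions act as follows.

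- Moving to child $\iota$ sends $u$ to $2u-\iota$ and $v$ to $P_\iota v$, where $\mu(2u-\iota)=P_\iota\mu(u)$. Moving up applies the inverse maps.
- Changing $e$ halves or doubles $v$.
- An addition sends $a$ to $a\pm v_i\mathbf 1\{u\in[0,1]^d\}$.

There are $O(B)$ instructions. Hence all coordinates of the state, and of the result of applying any one instruction to it, are bounded by a power of two $\Lambda=2^{O(B)}$. Store $U=u/\Lambda$ and $(v,a)/(2^{H+1}\Lambda^2)$ in place of the state. We use
$$\operatorname{gate}(t,\Gamma)=(t-\Gamma)_+-(-t-\Gamma)_+,$$
which equals $t$ when $\Gamma=0$ and vanishes when $\Gamma\ge|t|$.

The point $\bar x$ is the center of a level-$H$ cube, and $j(Q)\le H$. So $u$ is either inside $[0,1]^d$ or at distance at least $2^{-H-1}$ from it. Gating the stored $v_i$ with
$$\Gamma=\sum_{l\le d}\big[(-U_l)_++(U_l-1/\Lambda)_+\big]$$
therefore implements the indicator exactly.

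To execute an instruction, compute the results of all instructions in parallel. Their stored coordinates lie in $[-1,1]$. Gate each result by the Hamming distance between its instruction code and the digits just read, and add them. The Hamming distance is affine in the digits, so this takes $O(1)$ plain layers.

Finally, undo the scaling with $O(B)$ doublings. The output is linear in $\tilde\mu$ and is exact when $\tilde\mu=\mu(\bar x)$. Its coefficients are $2^{O(B)}$, independently of $C'$. A large $C'$ therefore gives error at most $\exp(-AB)$. The program that does nothing outputs exactly zero, so only one subnetwork contributes at each $x_i$.

**Step 5: the cost.** We used $O(B)$ plain layers and at most $L/2$ storage layers. For small $c$, their total is at most $L$. Reach depth exactly $L$ by copying the nonnegative main neuron with weight $1$. The squared weight norm is at most $L+1+O(B)$. The width needed for the plain layers depends only on $d$ and $m$. ∎

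### C.2 Tree Codes for Besov Functions

**Lemma 11.** *For $f_0\in\mathcal B$ and $N\ge1$, there is a tree code of size $O(N)$ and height $O(\log(2N))$ with $|F-f_0|\lesssim N^{-\alpha/d}$ on $[0,1)^d$.*

*Proof.* If $p=\infty$, replace it by a large finite value. Put $s=\alpha-d/p>0$. Let $P_Q$ be a best $L^p(Q)$ approximation of $f_0$ of degree at most $m$. We use the standard consequence of Whitney's inequality (see DeVore & Popov, 1988; Siegel, 2023):
$$\sum_{j(Q)=j}\|f_0-P_Q\|_{L^p(Q)}^p\lesssim2^{-j\alpha p}.$$
On $Q$, write $P_Q-P_{\mathrm{parent}(Q)}=c_Q\cdot\mu(u_Q)$, with parent polynomial zero at the root. Equivalence of norms on polynomials gives $\sum_{j(Q)=j}|c_Q|^p\lesssim2^{-jsp}$. In particular, $\sum_Qc_Q\cdot\mu(u_Q)\mathbf 1_Q$ converges uniformly to $f_0$.

Choose $J$ with $2^{Jd}\le N<2^{(J+1)d}$. Put $s_0=\min\{1,s/2\}$ and $e_j=\lceil J\alpha+s_0|j-J|\rceil$. Obtain $q_Q$ by rounding $2^{e_{j(Q)}}c_Q$ toward zero. The uniform error is $O(\sum_j2^{-e_j})=O(N^{-\alpha/d})$, and
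$$\sum_{j(Q)=j}|q_Q|^p\lesssim2^{Jd}\,2^{p(s_0|j-J|-s(j-J))}.\tag{6}$$
Let $T$ consist of all cubes of level at most $J$, all cubes with $q_Q\ne0$, and their ancestors.

For $j\le J$, (6) and Jensen's inequality bound the total weight of level $j$ by $O(2^{jd}(1+J-j))$. These bounds sum to $O(N)$.

For $j>J$, the right side of (6) is at most $N2^{-ps(j-J)/2}$. A cube with $q_Q\ne0$, together with its ancestors of level greater than $J$ that have zero coefficients, has weight at most $2(j-J)|q_Q|^p$. Summing again gives $O(N)$.

Finally, (6) shows that $q_Q=0$ beyond level $O(\log(2N))$ and that $\omega(Q)=O(\log(2N))$. This bounds the height. ∎

*Proof of Theorem 8.* Fix $A$ so large that the codes of Lemma 11 with parameter at most $n$ have height at most $A\log n$. Require also that $A\min\{\alpha-d/p,1/2\}\ge\alpha/d$. Let $c$ be the constant of Proposition 7, and take $C_0\ge1/c$.

Apply Lemma 11 with parameter $c'N$, where $c'\le1$ is small enough that the size is at most $c^2N$. If $c'N<1$, the zero network already proves the theorem.

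If $N\le w^2L^2$, apply Proposition 7 with $M'=1$ and $B=\max\{\log n,cN/(w^2L)\}$. Otherwise take $M'=\lceil N/(w^2L^2)\rceil\le M$ and $B=cL$, for a total cost $O(M'L)=O(N/(w^2L))$.

In both cases the norm bound holds. By Hölder continuity and the choice of $A$, the storage error and the replacement of $x_i$ by $\bar x_i$ add only $O(n^{-\alpha/d})$. ∎

### C.3 Proof of Lemma 9

Use codes with $m=0$. Let $J$ be the least integer with $2^{-J}\le n^{-1/d}/2$, so that $n\le2^{Jd}\le4^dn$. For $A\ge3$, the points $\bar x_i$ of Proposition 7 lie in distinct cubes of level $J$.

Fix $j\le J$ and put $\nu=2^{(J-j)d}$. Some cube $Q$ of level $j$ satisfies
$$n\ge E:=\sum_{\bar x_i\in Q}(y_i^\circ)^2\ge n2^{-jd}\ge4^{-d}\nu.$$
Given $\vartheta\in(0,1/2]$, choose an integer $e$ with $\frac\vartheta2\sqrt{E/\nu}<2^{-e}\le\vartheta\sqrt{E/\nu}$, and use this exponent at every level.

Let $T$ consist of $Q$, its ancestors, and its descendants down to level $J$. Give the leaf containing $\bar x_i$ the coefficient $2^ey_i^\circ$, rounded toward zero. All other coefficients vanish.

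The squared rounding errors sum to at most $\vartheta^2E$. The squared coefficients sum to at most $4\nu/\vartheta^2$. By Jensen's inequality the size is at most $J+C_\vartheta\nu$. The height is at most $C_\vartheta\log n$.

Choose $A=A(d,\vartheta)$ large enough to cover this height and to ensure $3n^{-A}\le\vartheta^24^{-d}/n$. Whenever $\log n\le B\le cL$ and $J+C_\vartheta\nu\le cw^2LB$, Proposition 7 gives one subnetwork $g$ of cost at most $L+CB$ with
$$\|y^\circ-g\|_n^2\le1-(1-\vartheta^2)\frac En+3n^{-A}\le1-(1-2\vartheta^2)\frac En.$$

For (a), take $\vartheta=1/2$, $B=cL$ and the largest admissible $\nu$. For large $C_0$, this gives $\nu\gtrsim\min\{n,w^2L^2\}$, so $E/n\gtrsim\rho$.

For (b), take $j=0$, so that $E=n$. Choose $2\vartheta^2\le\delta$ and $B=\min\{c,\delta/C\}L$. Both requirements on $B$ hold when $C_\delta$ is large. ∎

## D Proof of the Main Theorems

### D.1 Upper Bounds: Theorems 1(a) and 5

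The output bias is free, so each estimator has the same empirical mean as $y$. With $\hat u=\hat f^\circ-f_0^\circ$, this gives
$$\mathrm{MSE}(\hat f)=\mathbb E\|\hat u\|_n^2+\sigma^2/n.$$
Let $\hat R$ be the estimator's squared weight norm. Take $\theta^*$ from Theorem 8 with $N=N_*$. Put $u^*=f_{\theta^*}^\circ-f_0^\circ$ and $\bar r_n=r_n+w^2L\log n/n$. Then
$$\|u^*\|_n^2+\lambda(R(\theta^*)-L)_++\lambda\log n\lesssim\bar r_n.$$

Write the three penalties as $\operatorname{pen}(R)=\lambda(R-L)$, $\lambda(R-L)_+$ and $0$. Subtracting $\lambda L$ in the first does not change the minimizers. In the third case $\theta^*$ is feasible. Comparison with $\theta^*$, after adjusting its intercept, gives
$$\|\hat u\|_n^2+\operatorname{pen}(\hat R)\le\|u^*\|_n^2+\operatorname{pen}(R(\theta^*))+2\langle\epsilon,\hat u-u^*\rangle_n.$$
Apply Lemma 10 and put $Z'=Z-2\langle\epsilon,u^*\rangle_n$, so that $\mathbb EZ'\lesssim1/n$. We obtain
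$$\tfrac12\|\hat u\|_n^2\le C\bar r_n+Z'+\Big[\tfrac\lambda2(\hat R-L)_+-\operatorname{pen}(\hat R)\Big].\tag{7}$$
The bracket is nonpositive for the second penalty and is $O(\bar r_n)$ under the constraint. This proves Theorem 5(b) and (c).

For weight decay, the bracket is at most
$$\lambda(L-\hat R)_+\le\lambda L=\kappa\sigma^2w^2L^2/n.$$
Since $\log n\le L$, this proves Theorem 1(a) when $w^2L^2\le n$. When $w^2L^2>n$, comparison with the constant fit gives $\|\hat u\|_n\le\|y^\circ\|_n+\|\epsilon\|_n$, so the risk is $O(1)$.

For Theorem 5(a), the hypothesis reads $\|f_0^\circ\|_n^2\ge8\lambda L$. If $\|\hat f^\circ\|_n\ge1/n$, then (3) gives $(L-\hat R)_+\le\log(dn^2)$. Otherwise
$$\lambda L\le\tfrac18\|f_0^\circ\|_n^2\le\tfrac14\|\hat u\|_n^2+n^{-2}.$$
In either case the bracket in (7) is at most $\frac14\|\hat u\|_n^2+C\bar r_n$. Rearranging and taking expectations completes the proof. ∎

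### D.2 The Gap: Theorem 3

If $y^\circ=0$, every minimizer is constant. Otherwise, rescaling $y$ and $\lambda$ lets us assume $\|y^\circ\|_n=1$. Put $s=\|\hat f^\circ\|_n>0$.

Multiplying all weights by $t^{1/L}$ and adjusting the biases multiplies $\hat f^\circ$ by $t$. Hence $t=1$ minimizes $\|y^\circ-t\hat f^\circ\|_n^2+\lambda t^{2/L}\hat R$ over $t>0$. Differentiating gives
$$\langle y^\circ,\hat f^\circ\rangle_n=s^2+\lambda\hat R/L.$$
Thus $s\le1$, and the minimum of (1) equals
$$1-s^2+(1-2/L)\lambda\hat R.\tag{8}$$
The constant fit has objective value $1$, so $\lambda\hat R\le2s^2$. Combining this with (3) yields
$$\lambda L\le Cs^{2-2/L}.\tag{9}$$

Now compare (8) with the objective value of the network in Lemma 9(a):
$$1-s^2\le1-c\rho+C\lambda L.$$
By (9), $\rho\le Cs^{2-2/L}$, that is, $s^2\ge(\rho/C)^{1+1/(L-1)}$. Since $\rho\ge1/n$ and $L-1\ge\log n$, the right side is at least a constant times $\rho$. This proves (a).

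In (b) we have $\rho=1$, so $s\ge c$ by (a). Then (3) gives $\hat R\ge L-C$, and (9) gives $\lambda L\le C$. These constants depend only on $d$. Comparison with Lemma 9(b), applied with tolerance $\delta'$, gives
$$\|y-\hat f\|_n^2\le\delta'+\lambda\big((1+\delta')L-\hat R\big)\le C(\delta'+1/L).$$
Choose $\delta'$ small and then $C_\delta$ large. ∎

### D.3 Lower Bounds: Theorem 1(b) and Corollary 4

The term $r_n$ in Theorem 1(b) is the minimax lower bound, which applies to $\hat f_{\hat\lambda}$.

For the term $\rho$, let $f_0$ be a multiple of the first coordinate with $\|f_0^\circ\|_n^2=c_1\sigma^2\rho$. The first coordinate has variance at least $1/16$ on the grid, so $f_0\in\mathcal B$ for small $c_1$. Require also $c_1\le c/8$, where $c$ is the constant in Theorem 3(a).

The variable $n\|y^\circ\|_n^2/\sigma^2$ is noncentral $\chi^2_{n-1}$. Hence $\|y^\circ\|_n^2\ge\sigma^2/2$ with probability bounded below by an absolute constant. On this event, Theorem 3(a) shows that, for every $\lambda$, either $\hat f_\lambda^\circ=0$ or $\|\hat f_\lambda^\circ\|_n\ge2\|f_0^\circ\|_n$. In both cases $\|\hat f_\lambda-f_0\|_n^2\ge c_1\sigma^2\rho$. This proves Theorem 1(b).

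For Corollary 4, a constant fit has squared error at least $\|f_0^\circ\|_n^2\to V$. Fix $\delta>0$. For large $n$, Theorem 3(b) shows that every nonconstant minimizer, for every $\lambda$, satisfies
$$\|\hat f_\lambda-f_0\|_n\ge\|\epsilon\|_n-\sqrt\delta\,\|y^\circ\|_n.$$
The right side converges in probability to $\sigma-\sqrt{\delta(V+\sigma^2)}$. Letting $\delta\downarrow0$ finishes the proof. ∎
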